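\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\Bi}{Bi}

\title{The Gardner problem for second-order type 2 phase-locked loops:\\ exact formulae beyond piecewise-linear phase detectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A second-order type 2 PLL is studied whose phase detector characteristic is any odd, $2\pi$-periodic Lipschitz function that is positive on $(0,\pi)$. The lock-in frequency is expressed exactly through the growth rate of a linear recursion, with a relative error bound independent of the loop parameters. The conservative lock-in frequency is then given by a geometrically convergent series. For the sinusoidal characteristic, the lock-in frequency is obtained from the unique positive root of an explicit power series equation, and its high-gain asymptotics is found.
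\end{abstract}

\section{Introduction}

A phase-locked loop (PLL) steers a voltage-controlled oscillator (VCO) so that it follows the phase of a reference signal. In a type 2 loop the filter contains an integrator, and the second-order loop of this type returns to lock after a frequency step of any size. After a large step, however, it first slips cycles. The problem of determining the frequencies for which this does not happen goes back to F.~Gardner \cite{Gardner}. The corresponding lock-in range was defined rigorously in \cite{LKYY}.

The answer depends on the whole characteristic of the phase detector (PD). For the triangular characteristic, A.S.~Huque and J.~Stensby found the critical step in the underdamped case \cite{HS11}. N.V.~Kuznetsov et al.\ \cite{K22} obtained the lock-in range and its conservative variant for all loop parameters and a one-parameter family of piecewise-linear characteristics. Both works integrate the system on its linear pieces, which is impossible for the classical sinusoidal detector. For that detector the literature offers an analytical approximation \cite{HS13}, a small-parameter expansion \cite{A16} and numerical diagrams \cite{K17}. The closest later work is \cite{K23}, where lower and upper estimates are derived from the triangular formula and the expansion is refined. We know of no exact formula for the sinusoidal case.

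Here piecewise linearity is dropped. Both ranges are determined for every odd, $2\pi$-periodic Lipschitz characteristic that is positive on $(0,\pi)$, and for all loop parameters. The formulae are limits and series rather than finite closed forms, and their truncations give proved bounds on both sides. They rest on the observation that the powers of the separatrix satisfy a \emph{linear} recursion with nonnegative coefficients. This recursion can be started without knowing the separatrix, and its growth rate does not change.

\section{Mathematical Model and Stability Analysis}

We use the baseband model of \cite{K22} with the loop filter $(1+s\tau_2)/(s\tau_1)$:
\begin{equation}\label{model}
\dot x=v_e(\theta_e),\qquad
\dot\theta_e=\omega_e^{\rm free}-\frac{K_{\rm vco}}{\tau_1}\big(x+\tau_2v_e(\theta_e)\big).
\end{equation}
Here $\theta_e$ is the phase error, $x$ is the filter state, $\omega_e^{\rm free}$ is the reference frequency minus the free-running VCO frequency, and $K_{\rm vco},\tau_1,\tau_2>0$. Our only assumption on the PD characteristic is
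\begin{equation}\tag{H}\label{H}
v_e\text{ is odd, $2\pi$-periodic, Lipschitz with constant $L$, and positive on $(0,\pi)$.}
\end{equation}
It holds for the family in \cite{K22}, for $\sin\theta_e$, for trapezoidal characteristics, and for characteristics with several peaks per half-period. Put
\[
a=\tau_2\sqrt{\frac{K_{\rm vco}}{\tau_1}},\qquad
u=\frac{\tau_2}{a}\Big(\omega_e^{\rm free}-\frac{K_{\rm vco}}{\tau_1}x\Big).
\]
In the time $at/\tau_2$, model \eqref{model} becomes
\begin{equation}\label{norm}
\dot\theta_e=u-av_e(\theta_e),\qquad \dot u=-v_e(\theta_e).
\end{equation}
A step $\Delta\omega$ of the reference frequency leaves $\theta_e$ unchanged and adds $\tau_2\Delta\omega/a$ to $u$.

\subsection{Local stability analysis}

The equilibria of \eqref{norm} are $(\theta_e,u)=(\pi m,0)$, $m\in\mathbb Z$. Since \eqref{H} does not permit linearization, we use the standard Lyapunov function (see, e.g., \cite{K22})
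\[
V=\frac{u^2}{2}+\int_0^{\theta_e}v_e(\sigma)\,d\sigma,\qquad \dot V=-av_e^2(\theta_e).
\]
The only whole trajectories in $\{\dot V=0\}$ are equilibria, and the origin is a strict local minimum of $V$. By LaSalle's principle, the origin is asymptotically stable and attracts the positively invariant set
\[
B=\{|\theta_e|<\pi,\ V<V(\pi,0)\}.
\]
The points $(\pm\pi,0)$ lie on the boundary of $B$, so they are unstable. As \eqref{norm} does not contain $\omega_e^{\rm free}$, a stable locked state exists for every frequency error: the hold-in range is infinite.

\subsection{Global stability analysis}

Since $v_e$ is odd, $V$ is periodic in $\theta_e$, and its sublevel sets on the phase cylinder are compact. Every $\omega$-limit set on the cylinder is connected and consists of equilibria, so it is one point. Thus every solution of \eqref{norm} converges to an equilibrium: the pull-in range is infinite too.

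\section{The lock-in range of second-order type 2 PLL with Lipschitz PD characteristic}

\begin{definition}[\cite{LKYY,K22}]
A solution \emph{slips a cycle} if $\sup_{t>0}|\theta_e(t)-\theta_e(0)|\ge2\pi$. The \emph{lock-in range} $[0,\omega_l)$ is the largest interval such that no step of $\omega_e^{\rm free}$ within $(-\omega_l,\omega_l)$, applied in a stable equilibrium, causes a cycle slip. The \emph{conservative lock-in range} $[0,\omega_l^c)$ is defined in the same way, except that the step may be applied in any equilibrium.
\end{definition}

It is convenient to measure the phase from the unstable equilibrium. For $0\le s\le\pi$ put
\[
v(s)=v_e(\pi-s),\qquad r(s)=\Big(2\int_0^sv(\sigma)\,d\sigma\Big)^{1/2},
\]
and let
\[
M=\max v,\qquad \mu=\frac{aL+\sqrt{a^2L^2+4L}}{2},\qquad \kappa=\frac{\mu}{\sqrt L}>1 .
\]
Define functions $p_n$ on $[0,\pi]$ by $p_0=1$, $p_1=0$ and
\begin{equation}\label{rec}
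p_{n+1}(s)=(n+1)\int_0^sv(\sigma)\Big(\frac an\,p_n'(\sigma)+p_{n-1}(\sigma)\Big)d\sigma,\qquad n\ge1 .
\end{equation}
Let $P_n$ satisfy the same recursion with $P_0=1$ and $P_1(s)=\mu s$.

Each $p_n(\pi)$ is a polynomial in $a$ whose coefficients are nonnegative and depend on the detector only. For example,
\[
p_2(\pi)=r(\pi)^2,\qquad p_3(\pi)=3a\int_0^\pi v^2\,ds,\qquad p_4(\pi)=r(\pi)^4+4a^2\int_0^\pi v^3\,ds .
\]
The difference $P_n(\pi)-p_n(\pi)$ is $\mu$ times a polynomial of the same kind. If $v_e$ is piecewise polynomial or a trigonometric polynomial, all the integrals are elementary.

\begin{theorem}\label{th1}
Under assumption \eqref{H}, the lock-in frequency of model \eqref{model} is
\begin{equation}\label{lockin}
\omega_l=\frac{a}{2\tau_2}\,y_l,\qquad
y_l=\lim_{n\to\infty}p_n(\pi)^{1/n}=\lim_{n\to\infty}P_n(\pi)^{1/n}.
\end{equation}
For every $n\ge2$,
\begin{equation}\label{bounds}
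\max\Big\{p_n(\pi),\ \frac{M}{e\pi Ln}\,P_n(\pi)\Big\}\le y_l^{\,n}\le P_n(\pi).
\end{equation}
In particular, $P_n(\pi)^{1/n}$ exceeds $y_l$ by at most the factor $(e\pi Ln/M)^{1/n}$, whatever the values of $K_{\rm vco},\tau_1,\tau_2$.
\end{theorem}

\begin{theorem}\label{th2}
Assume \eqref{H}. For $z>z_0:=\max\{aM,r(\pi)\}$ put
\begin{equation}\label{Phi}
d_n(z)=\frac1{2^n}\sum_{j=0}^n\binom nj\frac{p_j(\pi)}{(-z)^j},\qquad
\Phi(z)=2z\exp\Big(-\sum_{n=1}^\infty\frac{d_n(z)}{n}\Big).
\end{equation}
Then $0<d_n(z)\le q^n$ with $q=(z+r(\pi))/(2z)<1$, and $\Phi$ is increasing. Moreover $y_l>z_0$, and the conservative lock-in frequency of model \eqref{model} is
\[
\omega_l^c=\frac{a}{2\tau_2}\,\Phi(y_l).
\]
\end{theorem}

For the sinusoidal detector no integration is needed.

\begin{theorem}\label{th3}
Let $v_e(\theta_e)=\sin\theta_e$, $\mu=(a+\sqrt{a^2+4})/2$ and $\varepsilon=\mu^{-2}\in(0,1)$. Define positive numbers $c_n$ by $c_1=\frac12$ and, for $n\ge2$,
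\begin{equation}\label{cn}
2\big(1+(2n-1)\varepsilon\big)c_n=(1-\varepsilon)\sum_{i=1}^{n-1}c_ic_{n-i}
+\frac{4\varepsilon^2}{1-\varepsilon}\sum_{i=2}^{n-1}i(n+1-i)\,c_ic_{n+1-i}.
\end{equation}
\begin{enumerate}
\item[(i)] For every $a>0$, the equation $\sum_{n\ge1}c_nw^n=2$ has exactly one positive root $w_*$, and
\[
\omega_l=\frac{a\,\big(a+\sqrt{a^2+4}\big)}{4\tau_2}\sqrt{w_*}.
\]
\item[(ii)] For $N\ge1$, let $w_N^-$ and $w_N^+$ be the positive roots of, respectively,
\begin{equation}\label{alg}
\frac{w}{2\varepsilon}+\sum_{n=1}^N(N+1-n)c_nw^n=2(N+1),\qquad \sum_{n=1}^Nc_nw^n=2 .
\end{equation}
Then $w_N^-<w_*<w_N^+$, and $w_N^\pm\to w_*$ as $N\to\infty$.
\item[(iii)] Let $-\Omega=-2.338\ldots$ be the largest zero of the Airy function $\Ai$. Then
\[
a<y_l<a+\Omega\Big(\frac2a\Big)^{1/3}\quad\text{for all }a>0,\qquad
\lim_{a\to\infty}(y_l-a)\Big(\frac a2\Big)^{1/3}=\Omega .
\]
\end{enumerate}
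\end{theorem}

The relative error guaranteed by \eqref{bounds} is of order $(\ln n)/n$. When many digits are wanted, one can give up the polynomial form and use the quasilinearization method of Bellman and Kalaba \cite{BK}. With the following start and cut-off it converges for all parameters.

\begin{proposition}\label{prop}
Assume \eqref{H}. On $(0,\pi]$ put $\varphi_0=r/\kappa^2$ and
\[
\varphi_{n+1}(s)=\max\Big\{\varphi_0(s),\ \int_0^s\Big(\frac{2v(\sigma)}{\varphi_n(\sigma)}-av'(\sigma)\Big)
\exp\Big(-\int_\sigma^s\frac{v}{\varphi_n^2}\Big)d\sigma\Big\}.
\]
Then $0\le1-\varphi_n(\pi)/y_l\le\exp(-2^{\,n-n_0})$ for all $n\ge n_0:=\lceil\kappa^3(1+3\ln\kappa)\rceil$.
\end{proposition}

\begin{proof}[Proof of Theorems \ref{th1}--\ref{th3} and Proposition \ref{prop}]
See Appendix~\ref{appA}. The main tool is a comparison between solutions of \eqref{rec} and powers of the separatrix.
\end{proof}

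\begin{remark}
With $r^2/2$ as the independent variable, the orbit equation of \eqref{norm} is the chordal Loewner equation driven by $av$ (see \cite{Bauer,Schl}). Recursion \eqref{rec} is a form of Loewner's coefficient recursion, written for the logarithm of the inverse map. Related recursions are classical for return maps of Abel equations (see \cite{BY}). What is added here is the identification of the growth rate with the cycle slipping threshold, together with the error bounds. The proofs do not use Loewner theory.
\end{remark}

\section{Conclusions}

The lock-in range and the conservative lock-in range of model \eqref{model} have been determined for all characteristics satisfying \eqref{H}. This class contains the piecewise-linear family of \cite{K22}. For that family the formulae of \cite{K22} evaluate \eqref{lockin} and $\Phi(y_l)$, and they remain the more convenient ones.

Since \eqref{rec} has nonnegative coefficients, \eqref{lockin} shows that $\omega_l$ does not decrease when $v_e$ is increased on $(0,\pi)$. In particular, the triangular formula is a lower estimate for the sinusoidal detector, as used in \cite{K22,K23}. Theorem~\ref{th3} replaces this estimate by the exact value. For $a=3/2$ (damping factor $0.75$) the triangular formula gives $2.779\ldots$, whereas eight coefficients of \eqref{cn} give
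\begin{equation}\label{example}
3.09<y_l<3.20
\end{equation}
(see Appendix~\ref{appB}). The guaranteed range thus grows by $11\%$.

The approximation $y_l\approx2+\frac23a+\frac19(5-6\ln2)a^2$ of \cite{A16} describes the sinusoidal loop for small $a$. Theorem~\ref{th3}(iii) covers the opposite regime. It shows that the engineering rule $\omega_l\approx K_{\rm vco}\tau_2/\tau_1$ \cite{Gardner}, that is, $y_l\approx2a$, is too large by a factor tending to $2$ as $a\to\infty$.

Discontinuous or non-odd characteristics and higher-order filters are not covered by these results.

\appendix
\section{Proof of Theorems \ref{th1}--\ref{th3} and Proposition \ref{prop}}\label{appA}

\subsection*{The separatrix and the two thresholds}

Put $s=\pi-\theta_e$. In the domain $0\le s\le\pi$, $u>av(s)$, the orbits of \eqref{norm} are the graphs of solutions of
\begin{equation}\label{orbit}
(u-av)\,u'=v .
\end{equation}

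\begin{lemma}\label{l1}
For $c>0$, the solution $U_c$ of \eqref{orbit} with $U_c(0)=c$ exists on $[0,\pi]$, and $U_c-av\ge c/\kappa^2$. As $c\downarrow0$, it decreases uniformly to a Lipschitz function $U$ with $U(0)=0$. On $(0,\pi]$ this function solves \eqref{orbit} and satisfies
\begin{equation}\label{apriori}
U\ge\frac\mu L\,v,\qquad U-av\ge\frac{U}{\kappa^2},\qquad 0\le U'\le\mu,\qquad r<U\le\kappa r .
\end{equation}
\end{lemma}

\begin{proof}
Let $\gamma=\mu/L$. From $\mu^2=aL\mu+L$ we get $\gamma=a+1/\mu$ and $1-a/\gamma=\kappa^{-2}$. Wherever $av<U_c\le\gamma v$, we have $U_c'\ge1/(\gamma-a)=\gamma L\ge\gamma v'$ almost everywhere. Hence $U_c-\gamma v$, which is positive at $s=0$, cannot become negative. It follows that
\[
U_c-av\ge U_c/\kappa^2\ge c/\kappa^2,\qquad 0\le U_c'\le\mu ,
\]
so $U_c$ extends to $[0,\pi]$. Also, $(U_c^2)'=2vU_c/(U_c-av)$ lies between $2v$ and $2\kappa^2v$. Thus $r^2\le U_c^2\le c^2+\kappa^2r^2$.

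The functions $U_c$ are ordered and uniformly Lipschitz, so they converge uniformly. Since $U_c-av\ge r/\kappa^2$, the limit solves \eqref{orbit} on $(0,\pi]$, and it inherits the bounds. Finally, $(U^2)'>2v$ on $(0,\pi)$, which gives $U>r$.
\end{proof}

From now on $y_l$ denotes $U(\pi)$. By \eqref{apriori},
\begin{equation}\label{ylb}
aM<\frac{\mu M}{L}\le y_l\le\pi\mu,\qquad y_l>r(\pi).
\end{equation}

On $-\pi\le\theta_e\le0$ we use $s=\theta_e+\pi$ instead. Then $v_e(\theta_e)=-v(s)$, and the orbits with $u>0$ solve
\begin{equation}\label{W}
(W+av)\,W'=v .
\end{equation}
For $z>r(\pi)$ let $W_z$ be the solution with $W_z(\pi)=z$. While it is positive, $0\le(W_z^2)'\le2v$. Therefore it exists on $[0,\pi]$ and
\begin{equation}\label{Wr}
W_z^2-r^2\ge z^2-r(\pi)^2>0 .
\end{equation}
Since solutions do not cross, $W_z(0)$ increases with $z$.

\begin{lemma}\label{l2}
$\omega_l=\dfrac{a}{2\tau_2}\,y_l$ and $\omega_l^c=\dfrac{a}{2\tau_2}\,W_{y_l}(0)$.
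\end{lemma}

\begin{proof}
This is the reduction used in \cite{K22}. We check it under \eqref{H}, where the equilibria need not be hyperbolic. Consider the trajectory starting at $(\theta_e,u)=(0,z)$.

\emph{Case $z>y_l$.} Choose $c$ with $U_c(\pi)<z$. The trajectory stays above the graph of $U_c$, where $\dot\theta_e\ge c/\kappa^2$, and crosses $\theta_e=\pi$ with $u>0$. On $\pi<\theta_e<2\pi$ we have $\dot u>0$ and $\dot\theta_e\ge u$. So the trajectory reaches $\theta_e=2\pi$.

\emph{Case $0<z<y_l$.} We claim that the trajectory stays in $|\theta_e|<\pi$ and tends to the origin. It enters
\[
D=\{0<\theta_e<\pi,\ 0<u<U(\pi-\theta_e)\}.
\]
It can leave $D$ only through the segment $u=0$, $0<\theta_e<\pi$, which lies in $B$; in that event the claim holds. Otherwise it stays in $D$ and converges to an equilibrium, and we must exclude $(\pi,0)$.

Whenever $\dot\theta_e=0$ in $D$, the function $v_e(\theta_e(t))$ has derivative zero by the Lipschitz condition, so $\ddot\theta_e=-v_e<0$. Hence $\dot\theta_e$ remains negative after it has vanished. Convergence to $(\pi,0)$ therefore requires $\dot\theta_e>0$ throughout. The trajectory is then the graph of a solution $\tilde U$ of \eqref{orbit} on $(0,\pi]$ with $av<\tilde U<U$. This gives $(U-\tilde U)'\le0$, and so $U\ge U-\tilde U\ge y_l-z$ on $(0,\pi]$, contrary to $U(0)=0$.

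System \eqref{norm} is symmetric under $(\theta_e,u)\mapsto(-\theta_e,-u)$, and the steps within $(-\omega,\omega)$ fill the interval $(-2\omega,2\omega)$. The formula for $\omega_l$ follows.

A trajectory starting at $(-\pi,u_0)$ with $u_0>0$ follows \eqref{W} up to $\theta_e=0$. If $u_0<W_{y_l}(0)$, it arrives with $u<y_l$. Then $\sup\theta_e<\pi$ and no cycle is slipped. If $u_0>W_{y_l}(0)$, it arrives with $u>y_l$ and passes $\theta_e=\pi$, which is a slip. As $W_{y_l}(0)<y_l$, this threshold determines $\omega_l^c$.
\end{proof}

\subsection*{A comparison lemma}

\begin{lemma}\label{l3}
Let $b\ge0$ be continuous on $[0,\pi]$, and let $C^1$ functions $f_n$ satisfy
\begin{equation}\label{genrec}
\frac{f_{n+1}'}{n+1}=b\,\frac{f_n'}{n}+vf_{n-1},\qquad n\ge1 .
\end{equation}
Let $R\ge0$ be Lipschitz, $C>0$ and $m\ge1$. Suppose that, with derivatives understood almost everywhere,
\begin{equation}\label{hyp}
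v\le(R-b)R',\qquad f_{m-1}\le CR^{m-1},\qquad f_m'\le C(R^m)',\qquad f_n(0)\le CR(0)^n\ \ (n\ge m).
\end{equation}
Then $f_n\le CR^n$ and $f_n'\le C(R^n)'$ for all $n\ge m$. If all inequalities in \eqref{hyp} are reversed, so are the conclusions.
\end{lemma}

\begin{proof}
Suppose that $f_{n-1}\le CR^{n-1}$ and $f_n'\le C(R^n)'$ for some $n\ge m$. Integration gives $f_n\le CR^n$, and \eqref{genrec} gives
\[
\frac{f_{n+1}'}{n+1}\le CR^{n-1}(bR'+v)\le CR^nR' .
\]
This completes the induction. The reversed case is the same.
\end{proof}

\subsection*{Proof of Theorem \ref{th1}}

Both $p_n$ and $P_n$ satisfy \eqref{genrec} with $b=av$, and they vanish at $s=0$ for $n\ge1$. We apply Lemma~\ref{l3} with three choices of $R$.

First take $R=U$ and $C=m=1$. Since $(U-av)U'=v$ and $p_1'=0\le U'\le\mu=P_1'$, we obtain
\[
p_n\le U^n\le P_n .
\]

Next fix $n\ge2$ and put $\delta=y_l/(\pi(n-1))$. By \eqref{ylb}, $\delta\le\mu$. Take $R=U+\delta s$, $C=\mu/\delta\ge1$ and $m=1$. Then $(R-av)R'\ge(U-av)U'=v$ and $P_1'=\mu\le CR'$. Hence
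\[
P_n(\pi)\le\frac\mu\delta\,(y_l+\pi\delta)^n
=\pi\mu n\Big(1+\frac1{n-1}\Big)^{n-1}y_l^{\,n-1}\le\frac{e\pi Ln}{M}\,y_l^{\,n},
\]
where the last step uses $\mu\le Ly_l/M$. This proves \eqref{bounds} and the limit $P_n(\pi)^{1/n}\to y_l$.

Finally fix $0<s_0<s_1<\pi$. Let $R(0)=0$, with $R'=U'$ on $[s_0,s_1]$ and $R'=0$ elsewhere. Then $R\le U$, so $(R-av)R'\le v$. The functions $p_2'=2v$ and $p_3'=3av^2$ are nonnegative, and they are bounded away from zero on $[s_0,s_1]$. So for a small $C>0$ we have $p_2\ge CR^2$ and $p_3'\ge C(R^3)'$. The reversed lemma with $m=3$ yields
\[
\liminf_{n\to\infty}p_n(\pi)^{1/n}\ge U(s_1)-U(s_0).
\]
Letting $s_0\to0$ and $s_1\to\pi$ gives $p_n(\pi)^{1/n}\to y_l$. With Lemma~\ref{l2}, this proves the theorem. \qed

\subsection*{Proof of Theorem \ref{th2}}

By \eqref{ylb}, $y_l>z_0$. In view of Lemma~\ref{l2}, it suffices to prove the bound on $d_n$ and the identity $\Phi(z)=W_z(0)$ for $z>z_0$. Put $b=z-av>0$ and
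\[
f_n=\sum_{j=0}^n\binom nj(-1)^jz^{n-j}p_j .
\]
Then $f_0=1$, $f_1=z$, $f_n(0)=z^n$ and $d_n(z)=f_n(\pi)/(2z)^n$.

We check \eqref{genrec}. With $g_j=p_{j+1}'/(j+1)$, recursion \eqref{rec} reads $g_{j+1}=avg_j+vp_j$ for $j\ge0$. Also,
\[
G_n:=\frac{f_{n+1}'}{n+1}=-\sum_{j=0}^n\binom nj(-1)^jz^{n-j}g_j .
\]
For $n\ge1$, Pascal's rule gives
\[
G_n=zG_{n-1}+\sum_{j=0}^{n-1}\binom{n-1}j(-1)^jz^{n-1-j}g_{j+1}=(z-av)G_{n-1}+vf_{n-1},
\]
which is \eqref{genrec}. By induction, $f_n'\ge0$ and $f_n\ge z^n>0$.

Take $R=z+r$. From $(v^2)'\le2Lv$ we get $v^2\le Lr^2$, so $0\le R'=v/r\le\sqrt L$. Moreover $(R-b)R'=(r+av)v/r\ge v$. Lemma~\ref{l3} with $C=m=1$ gives
\begin{equation}\label{fb}
0<f_n\le R^n,\qquad 0\le f_n'\le n\sqrt L\,R^{n-1}.
\end{equation}
At $s=\pi$ the first inequality is the bound on $d_n$.

Let $Z=z+W_z$. By \eqref{W}, $(Z-b)Z'=v$ and $Z-b>0$. By \eqref{Wr}, the maximum of $R/Z$ on $[0,\pi]$ is less than $1$. So \eqref{fb} allows termwise differentiation of
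\[
I(s)=\ln Z-\sum_{n=1}^\infty\frac{f_n}{nZ^n}.
\]
Since $f_1'=0$, we find
\[
(Z-b)I'=\sum_{n=1}^\infty\frac1{Z^n}\Big(vf_{n-1}+b\frac{f_n'}n-\frac{f_{n+1}'}{n+1}\Big)=0 .
\]
Thus $I$ is constant. Its end values are $I(0)=\ln Z(0)+\ln(1-z/Z(0))=\ln W_z(0)$ and $I(\pi)=\ln\Phi(z)$. \qed

\subsection*{Proof of Theorem \ref{th3}}

Here $v(s)=\sin s$ and $L=1$.

\textbf{Part (i).} Put $w_*=\varepsilon y_l^2$. Since $U$ is strictly increasing, the relation
\[
E\big(\varepsilon U(s)^2\big)=1-\cos s
\]
defines a continuous function $E$ on $[0,w_*]$ with $E(w_*)=2$. It is real-analytic on $(0,w_*)$, because $U$ is analytic and $U'>0$ on $(0,\pi)$.

It is also analytic at $0$. Indeed, the system $\dot s=a\sin s-u$, $\dot u=-\sin s$ has a hyperbolic saddle at the origin, with stable eigenvector $(1,\mu)$. The local stable manifold of a hyperbolic equilibrium of an analytic vector field is analytic \cite[\S7]{IY}. By symmetry, it is here the graph of an odd analytic function $s=u/\mu+O(u^3)$, and it contains the graph of $U$ near the saddle. Hence $1-\cos s$ is an analytic function of $w=\varepsilon u^2$, and $E(w)=w/2+O(w^2)$.

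By \eqref{orbit}, $d(1-\cos s)/dU=U-a\sin s$, that is,
\begin{equation}\label{Eprime}
U\,\big(1-2\varepsilon E'(w)\big)=a\sin s .
\end{equation}
Squaring and using $a^2\varepsilon=(1-\varepsilon)^2$, we obtain
\[
w\,(1-2\varepsilon E')^2=(1-\varepsilon)^2E\,(2-E).
\]
Write $E=\sum_{n\ge1}c_nw^n$ near $0$, with $c_1=\frac12$. For $n\ge2$ the coefficient of $w^n$ gives
\[
-4\varepsilon(1-\varepsilon)nc_n+4\varepsilon^2\sum_{i=2}^{n-1}i(n+1-i)c_ic_{n+1-i}
=(1-\varepsilon)^2\Big(2c_n-\sum_{i=1}^{n-1}c_ic_{n-i}\Big).
\]
This is \eqref{cn}, so the Taylor coefficients of $E$ are the positive numbers of the theorem.

Pringsheim's theorem \cite[Theorem IV.6]{FS} states that a power series with nonnegative coefficients and finite radius of convergence is singular at the positive point of its circle of convergence. Since $E$ is analytic on $[0,w_*)$, the radius is at least $w_*$, and the series represents $E$ on that interval. As $w\uparrow w_*$, \eqref{Eprime} gives $E'\to1/(2\varepsilon)$. By monotone convergence,
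\begin{equation}\label{sums}
\sum_{n\ge1}c_nw_*^n=2,\qquad \sum_{n\ge1}nc_nw_*^n=\frac{w_*}{2\varepsilon}.
\end{equation}
The root is unique because all $c_n$ are positive. Substituting $y_l=\mu\sqrt{w_*}$ into Lemma~\ref{l2} proves (i).

\textbf{Part (ii).} Let $Q_N(w)$ and $S_N(w)$ be the two left-hand sides in \eqref{alg}. Both increase from $0$ to $\infty$ on $w\ge0$. By \eqref{sums},
\[
Q_N(w_*)=\sum_{n\ge1}\max\{n,N+1\}\,c_nw_*^n>2(N+1),\qquad S_N(w_*)<2 .
\]
Hence $w_N^-<w_*<w_N^+$. For fixed $0<w<w_*$ we have $Q_N(w)/(N+1)\to E(w)<2$, so $w_N^->w$ for large $N$. For fixed $w>w_*$ we have $S_N(w)\ge(w/w_*)S_N(w_*)>2$ for large $N$, so $w_N^+<w$.

\textbf{Part (iii).} The inequality $y_l>a$ is in \eqref{ylb}. For the rest we use the classical rescaling at a fold of a slow--fast system \cite{MR}. Put $h=(2/a)^{1/3}$ and define $X(t)$ by $U=a+ht$, $-\cos s=h^2X$. Then
\begin{equation}\label{X}
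X'=t+\frac{2X^2}{1+\sqrt{1-h^4X^2}}\ge t+X^2,\qquad t_0:=-\frac2{h^4}\le t\le t_1:=\frac{y_l-a}{h},
\end{equation}
with $X(t_0)=-h^{-2}$ and $X(t_1)=h^{-2}$. Since $U(\pi/2)>a$, we have $X<0$ on $[t_0,0]$.

The function $\rho(t)=\Ai'(-t)/\Ai(-t)$ solves $\rho'=t+\rho^2$ and tends to $+\infty$ as $t\uparrow\Omega$. For $x\ge0$ we have $\Ai'(x)<0<\Ai(x)$ and $\Ai'(x)^2-x\Ai(x)^2=\int_x^\infty\Ai^2>0$. Therefore $\rho(t_0)<-\sqrt{-t_0}<X(t_0)$. By \eqref{X}, $X>\rho$ as long as both exist. As $X$ is bounded, $t_1<\Omega$, which is the upper bound.

Now let $h\to0$. We have $\rho<X<0$ on $[t_0,0]$. By \eqref{X} and the Arzel\`a--Ascoli theorem, every sequence $h\to0$ has a subsequence along which $X$ converges, locally uniformly on $(-\infty,0]$, to a nonpositive solution of $X'=t+X^2$. Every solution of this equation has the form $A'(-t)/A(-t)$, where $A$ is a linear combination of $\Ai$ and $\Bi$. If $\Bi$ occurs, the solution is positive for large $-t$. So the limit is $\rho$, and $X(0)\to\rho(0)$.

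Fix $0<T<\Omega$. By continuous dependence, for small $h$ the solution of the equation in \eqref{X} with initial value $X(0)$ exists on $[0,T]$ and stays within $1$ of $\rho$. It cannot reach $h^{-2}$ there, so $t_1>T$. Hence $t_1\to\Omega$. \qed

\subsection*{Proof of Proposition \ref{prop}}

Put $\varphi=U-av$. Then $\varphi'=v/\varphi-av'$ almost everywhere, $\varphi(0)=0$ and $\varphi(\pi)=y_l$. By \eqref{apriori}, $\varphi_0\le\varphi\le\kappa^3\varphi_0$.

Suppose that $\varphi_0\le\varphi_n\le\varphi$. Fix $s$ and let $J$ be the integral in the definition of $\varphi_{n+1}(s)$. It converges, because $v/\varphi_0$ is bounded. The function $g(\sigma)=\exp(-\int_\sigma^sv/\varphi_n^2)$ is increasing, with values in $(0,1]$. Writing $\varphi(s)=\int_0^s(\varphi g)'\,d\sigma$, we get
\[
\varphi(s)-J=\int_0^s\Big(\frac v\varphi+\frac{v\varphi}{\varphi_n^2}-\frac{2v}{\varphi_n}\Big)g\,d\sigma
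=\int_0^s\frac{(\varphi-\varphi_n)^2}{\varphi}\,g'\,d\sigma .
\]
Hence $\varphi_0\le\varphi_{n+1}\le\varphi$, and $\varphi(s)-\varphi_{n+1}(s)\le\sup_{(0,s]}(\varphi-\varphi_n)^2/\varphi$.

Let $\eta_n=\sup_{(0,\pi]}(\varphi-\varphi_n)/\varphi_0$. We have $(\varphi-\varphi_n)/\varphi\le\min\{1-\kappa^{-3},\eta_n\}$, and $\varphi_0$ is increasing. Therefore
\[
\eta_{n+1}\le\eta_n\min\{1-\kappa^{-3},\eta_n\},\qquad \eta_0\le\kappa^3 .
\]
The first term of the minimum gives $\eta_{n_0}\le\kappa^3\exp(-n_0/\kappa^3)\le e^{-1}$. The second then gives $\eta_n\le\exp(-2^{\,n-n_0})$ for $n\ge n_0$. It remains to note that $0\le1-\varphi_n(\pi)/y_l\le\eta_n$. \qed

\section{Computation of the bounds \eqref{example}}\label{appB}

For $a=3/2$ we have $\mu=2$, $\varepsilon=1/4$ and $y_l=2\sqrt{w_*}$. Recursion \eqref{cn} gives
\[
c_1=\tfrac12,\qquad c_2=\tfrac3{56},\qquad c_3=\tfrac{23}{2352},\qquad c_4=\tfrac{1017}{482944},
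\]
\[
c_5\approx5.006\cdot10^{-4},\quad c_6\approx1.280\cdot10^{-4},\quad c_7\approx3.465\cdot10^{-5},\quad c_8\approx9.83\cdot10^{-6}.
\]
Then $Q_8(2.39)\approx17.90<18$ and $S_8(2.56)\approx2.020>2$. By Theorem~\ref{th3}(ii), $2.39<w_*<2.56$, and \eqref{example} follows.

\begin{thebibliography}{99}\small

\bibitem{A16} K.D.~Aleksandrov, N.V.~Kuznetsov, G.A.~Leonov, M.V.~Yuldashev, R.V.~Yuldashev, Lock-in range of PLL-based circuits with proportionally-integrating filter and sinusoidal phase detector characteristic, arXiv:1603.08401 (2016).

\bibitem{BY} D.~Batenkov, Y.~Yomdin, Taylor domination, difference equations, and Bautin ideals, arXiv:1411.7629 (2014).

\bibitem{Bauer} R.O.~Bauer, Chordal Loewner families and univalent Cauchy transforms, arXiv:math/0306130 (2003).

\bibitem{BK} R.E.~Bellman, R.E.~Kalaba, \emph{Quasilinearization and Nonlinear Boundary-Value Problems}, Elsevier, 1965.

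\bibitem{FS} P.~Flajolet, R.~Sedgewick, \emph{Analytic Combinatorics}, Cambridge University Press, 2009.

\bibitem{Gardner} F.M.~Gardner, \emph{Phaselock Techniques}, 3rd ed., Wiley, 2005.

\bibitem{HS11} A.S.~Huque, J.~Stensby, An exact formula for the pull-out frequency of a 2nd-order type II phase lock loop, \emph{IEEE Commun. Lett.} 15 (2011), 1384--1387.

\bibitem{HS13} A.S.~Huque, J.~Stensby, An analytical approximation for the pull-out frequency of a PLL employing a sinusoidal phase detector, \emph{ETRI J.} 35 (2013), 218--225.

\bibitem{IY} Yu.~Ilyashenko, S.~Yakovenko, \emph{Lectures on Analytic Differential Equations}, American Mathematical Society, 2008.

\bibitem{K22} N.V.~Kuznetsov, D.G.~Arseniev, M.V.~Blagov, M.Y.~Lobachev, Z.~Wei, M.V.~Yuldashev, R.V.~Yuldashev, The Gardner problem and cycle slipping bifurcation for type-2 phase-locked loops, \emph{Int. J. Bifurcation and Chaos} 32 (2022), 2250138; arXiv:2112.01604.

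\bibitem{K17} N.V.~Kuznetsov, G.A.~Leonov, M.V.~Yuldashev, R.V.~Yuldashev, Solution of the Gardner problem on the lock-in range of phase-locked loop, arXiv:1705.05013 (2017).

\bibitem{K23} N.V.~Kuznetsov, M.Y.~Lobachev, M.V.~Yuldashev, R.V.~Yuldashev, M.S.~Tavazoei, The Gardner problem on the lock-in range of second-order type 2 phase-locked loops, \emph{IEEE Trans. Automat. Control} 68 (2023), 7436--7450.

\bibitem{LKYY} G.A.~Leonov, N.V.~Kuznetsov, M.V.~Yuldashev, R.V.~Yuldashev, Hold-in, pull-in, and lock-in ranges of PLL circuits: rigorous mathematical definitions and limitations of classical theory, \emph{IEEE Trans. Circuits Syst. I} 62 (2015), 2454--2464.

\bibitem{MR} E.F.~Mishchenko, N.Kh.~Rozov, \emph{Differential Equations with Small Parameters and Relaxation Oscillations}, Plenum Press, 1980.

\bibitem{Schl} S.~Schlei{\ss}inger, The chordal Loewner equation and monotone probability theory, arXiv:1605.06689 (2016).

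\end{thebibliography}
\end{document}
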